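# Centralized Lossy Caching of Gaussian Files with One Cache-Aided User: The Optimal Rate Within Three Bits and the Cost of Layering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centralized caching of $N$ independent unit-variance Gaussian files is studied for $K$ users with individual distortion targets. When one user has a cache and the others have none, the optimal worst-case delivery rate is determined within three bits per sample, for all $N$, $K$, cache capacities and targets. The scheme chooses the descriptions sent to the cacheless users so that they also act as repair data for a regenerating code stored in the cache. In the same setting, the best *layered* code (successive refinement followed by any lossless caching code) is determined exactly. If $K>N$ and the cacheless users share a target $D_0$, layering multiplies the distortion of the user with cache capacity $M$ by $\Theta(1+(1-D_0)\min\{M,N\})$. Two further results allow several caches. Caches $N$ times larger always compensate for layering, and the factor $N$ cannot be lowered when $K>N$. There are also instances in which layering adds $\Omega(\sqrt K)$ bits per sample to the delivery rate.

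## I. Introduction

Devices that request the same contents differ in display quality and in storage, and many set no storage aside for prefetching. A content server must serve all of them over one shared link.

Coded caching [2] uses prefetched contents to make a single transmission useful to several users. For small caches, it also helps to store sums of different files [3].

Yang and Gündüz [1] introduced a lossy version of this problem, with Gaussian files and a distortion target for each user. They solved the case $N=K=2$. For larger systems they gave a cut-set bound and a layered scheme, which compresses each file by successive refinement [4] and caches the layers losslessly. Later work treated general sources [5], solved the two-user case for every $N$ [6], and optimized uncoded placement across layers [7]. These schemes are all layered, and layering is optimal for two users.

We determine how much can be gained by abandoning this architecture. A Gaussian file has many optimal descriptions, and a cacheless user is equally satisfied with any of them. The server can therefore choose the description of *every* file according to the request of a cache-aided user. This leads to three results.

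1. With one cache, a water-filling formula gives the optimal rate within three bits per sample (Theorem 2). Its levels come from *cumulative sums* of the signal-to-noise ratios required by the cacheless users.
2. With one cache, the optimal layered rate is given exactly by the same formula with the *individual* ratios (Theorem 3). The worst-case distortion penalty of layering lies between $N/(2e^2)$ and $N$ (Corollary 1).
3. With arbitrary caches and $K>N$, the worst-case memory penalty of layering is exactly $N$ (Theorem 4). With several caches, its rate penalty can grow as $\sqrt K$ (Theorem 5).

The closest works are [1], [5] and [6]. Lossy caching is also studied in [8], [9], cacheless users in [10], and caching of multiple descriptions in [11]. Tian et al. [12] bound the loss from successive refinement in general networks from above. We know of no earlier constant additive gap for the setting considered here, and of no earlier unbounded loss from layering in the model of [1].

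We use several known tools. Binned descriptions with independent noises come from multiple description coding [13]. Our cache is a variant of the regenerating codes [14] of Ye and Barg [15]. Our lower bound combines the file-by-file cut argument of [14] with the auxiliary noisy source of Ozarow [16], which is used at several noise levels in [17].

Section II gives the model. Section III solves a small-cache case exactly, and Section IV treats the general one-cache problem. Section V compares the result with layered coding, and Section VI concludes.

## II. System Model

A server holds independent files $S_1,\dots,S_N$, each consisting of $n$ i.i.d. $\mathcal N(0,1)$ samples. Logarithms are natural, and rates are in nats per sample. User $k$ has a cache capacity $M_k$ and a target $D_k\in(0,1]$. Let $\rho_k=\frac12\ln(1/D_k)$.

In the *placement phase*, user $k$ stores a function $Z_k$ of the files that takes at most $e^{nM_k}$ values. In the *delivery phase*, the demands $d_1,\dots,d_K$ become known to everyone. The server sends a message $X$ that takes at most $e^{nR}$ values, and user $k$ forms an estimate $\hat S_k$ from $Z_k$ and $X$. The rate $R$ is achievable if some sequence of codes satisfies
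$$\limsup_{n\to\infty}\tfrac1n\,\mathbb E\|S_{d_k}-\hat S_k\|^2\le D_k$$
for every user and every demand vector. The infimum of achievable rates is $R^\star$. Letting a set $\mathcal U$ of at most $N$ users request distinct files gives the cut-set inequality [1]
$$R^\star\ge\sum_{k\in\mathcal U}(\rho_k-M_k).\tag{1}$$

A sequence of codes is **layered** if it has the following form. Each file $i$ has nested quantizations $B_{i,k}$, which are functions of $S_i$ alone. The quantization $B_{i,k}$ takes at most $e^{n\rho_k+o(n)}$ values and achieves distortion $D_k$. User $k$ recovers $B_{d_k,k}$ with vanishing error probability. Placement and delivery are otherwise unrestricted, and may code across files and layers. The best layered rate is denoted by $R_L$.

By time sharing, $R^\star$ and $R_L$ are convex in the cache capacities. We may therefore ignore an arbitrarily small excess in a positive capacity. Our schemes store nothing at a user whose capacity is zero.

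**One cache.** Except in Theorems 4 and 5, one user has capacity $M$, cache content $Z$ and target $D$, and the other users are cacheless. Write $r=\frac12\ln(1/D)$.

The *SNR* of a cacheless user with target $D_k$ is $1/D_k-1$. If $K-1<N$, add dummy cacheless users of SNR zero. Let $s_1\le\dots\le s_N$ be the $N$ largest SNRs, and call their owners the users of *ranks* $1,\dots,N$. With $\varphi(x)=\frac12\ln(1+x)$, define
$$r_i=\varphi(s_i),\qquad G_i=\varphi(s_1+\dots+s_i),\qquad R_0=\sum_{i=1}^N r_i .$$
By (1), $R^\star\ge R_0$. For a nondecreasing vector $\mathbf a$, define the water level
$$L(M;\mathbf a)=\max\Big\{y:\sum_{i=1}^N(y-a_i)^+\le M\Big\}=\min_{1\le u\le N}\frac{M+a_1+\dots+a_u}{u}.\tag{2}$$
We write $\mathbf r=(r_1,\dots,r_N)$ and $\mathbf G=(G_1,\dots,G_N)$.

**Descriptions.** A *description of SNR $s$* of a file $S$ is $U=\sqrt s\,S+E$, where $E$ is i.i.d. standard Gaussian noise. Different descriptions have independent noises. A set $A$ of descriptions with total SNR $s(A)$ carries $\varphi(s(A))$ nats per sample about $S$, and gives distortion $1/(1+s(A))$. The next lemma turns descriptions into digital indices.

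**Lemma 1.** *Fix a finite family of descriptions of $S$ and $\epsilon>0$. Using shared randomness, the server can compute indices $J_a$ that determine sequences $U_a$ with the joint law above, such that the following holds with probability tending to one along a sequence of blocklengths. Let $A,B$ be disjoint subfamilies, and let $h=\varphi(s(A\cup B))-\varphi(s(B))$. A user who knows $J_B$ recovers $J_A$ from either*

*(a) one random bin index of $J_A$ of rate $h+\epsilon$; or*

*(b) separate random bin indices of the $J_a$, $a\in A$, each of rate $h/|A|+\epsilon$, provided that the members of $A$ have equal SNRs.*

*Proof.* The strong functional representation lemma [18, Theorem 1] states the following. If $I(S;U)<\infty$, there is a $\Theta$ independent of $S$ such that $U$ is a function of $(S,\Theta)$, $U$ is discrete given $\Theta$, and $I(S;\Theta|U)\le\log_2(I(S;U)+1)+4$, with information measured in bits.

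Apply it to each description on a block of $m$ samples, with independent $\Theta_a$. Let $J_a$ label the value of $U_a$ given $\Theta_a$. The pairs $(U_a,\Theta_a)$ are independent given $S$, so the descriptions have the required law. Also,
$$H(J_A|\Theta)=I(S;U_A)+I(S;\Theta_A|U_A),$$
and, by the chain rule and the same conditional independence,
$$0\le I(S;\Theta_A|U_A)\le\sum_{a\in A}I(S;\Theta_a|U_a)=O(\log m).$$
Thus $H(J_A|\Theta)/m\to\varphi(s(A))$ for every $A$.

Fix a large $m$ and apply Slepian–Wolf random binning [19] to many independent blocks. This gives (a). For (b), concavity of $\varphi$ gives, for every $C\subseteq A$,
$$\varphi(s(A\cup B))-\varphi\big(s(A\cup B)-s(C)\big)\le \frac{|C|}{|A|}\,h,$$
so all the Slepian–Wolf conditions hold. ∎

The shared randomness can be removed from the schemes below. Let each user project its estimate onto the ball of radius $\sqrt{2n}$. Its normalized squared error is then at most its target plus $o(1)$ with probability tending to one. This error is always at most $2\|S\|^2/n+4$, which is uniformly integrable, so its expected excess over the target tends to zero. Sum this excess over the finitely many users and demands, and fix a realization for which the sum is at most its mean. We omit the $\epsilon$ terms from now on.

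## III. Optimal Lossy Caching: Small Cache and Common Target

Let $K>N\ge2$, and let all cacheless users have the same target $D_0<1$. Put $s=1/D_0-1$ and $r_0=\varphi(s)$. We give a lower bound first, and then a scheme that meets it.

**Lemma 2.** $R^\star\ge Nr_0+(r-r_0-M)^+$.

*Proof.* Apply (1) to $N$ cacheless users, and then to $N-1$ cacheless users together with the cache-aided user. ∎

Suppose that $M\le\varphi(2s)-\varphi(s)=\frac12\ln(2-D_0)$, and choose $t\in[0,s]$ with $\varphi(s+t)-\varphi(s)=M$. Give file $i$ three descriptions, with indices $J_{i,0},J_{i,1},J_{i,2}$ and SNRs $s-t,\ t,\ t$.

*Placement.* Let $W_i$ be a bin index of $J_{i,1}$ of rate $M$. The cache stores $W_1\oplus\dots\oplus W_N$.

*Delivery.* Suppose that the cache-aided user requests file $j$. The server sends $(J_{j,0},J_{j,2})$, and sends $(J_{i,0},J_{i,1})$ for every $i\ne j$. Each pair has total SNR $s$, so it costs $r_0$ and satisfies any cacheless user who requests that file.

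The cache-aided user computes $W_i$ for $i\ne j$ and extracts $W_j$ from its cache. By Lemma 1 it recovers $J_{j,1}$, which brings it to distortion $e^{-2(r_0+M)}$. If $r>r_0+M$, one more description, sent at rate $r-r_0-M$, completes its request. This proves the following.

**Theorem 1.** *If $K>N\ge2$, the cacheless users share a target $D_0$, and $M\le\frac12\ln(2-D_0)$, then*
$$R^\star=Nr_0+(r-r_0-M)^+ .$$

Thus the whole cache benefits whichever file is requested, however large $N$ is.

## IV. Lossy Caching with One Cache: General Case

We now allow arbitrary targets and cache capacities.

**Theorem 2.** *With one cache-aided user, for all $N$, $K$, $M$ and distortion targets,*
$$R_0+\Big(r-L(M;\mathbf G)-\tfrac12\Big)^+\le R^\star\le R_0+\Big(r-L(M;\mathbf G)+\tfrac12\ln(8e)\Big)^+ .$$
*The two sides differ by at most $\frac12\ln(8e^2)$ nats, which is less than $3$ bits.*

Achievability has two parts: caching a group of descriptions, and allocating SNR among the groups. The lower bound follows them.

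### A. Coded Caching of Each Group of Descriptions

A group has a *type* $(v,q)$. The server will send none of the group for $v$ of the files, and a fraction $1/q$ of it for each other file.

Let $\Omega=\{0,\dots,q-1\}^N$. For an array $W$ indexed by $\Omega$, its *$(j,t)$-slice* is its restriction to $\{\omega:\omega_j=t\}$.

**Lemma 3.** *Let $0\le v\le N$ and $q\ge1$. Over a sufficiently large finite field $\mathbb F$, there are $v+q-1$ parity arrays in $\mathbb F^\Omega$, linear in $W_1,\dots,W_N\in\mathbb F^\Omega$, with the following property. For every $j$ and every set $V$ of $v$ files, $W_j$ is determined by the parities together with*

- *the $(j,0)$-slice of $W_i$, for each $i\notin V$ with $i\ne j$;*
- *the $(j,q-1)$-slice of $W_j$, if $j\notin V$.*

*Proof.* As in [15], we use commuting shifts. Let $(A_iW)(\omega)=\lambda_iW(\omega+e_i)$, where $e_i$ is the $i$th unit vector and addition is modulo $q$. The parities are
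$$\sum_{i=1}^N A_i^tW_i,\qquad t=0,\dots,v+q-2 .$$

Put $V'=V\setminus\{j\}$. For $i\ne j$, the operator $A_i$ acts within each $(j,t)$-slice. Subtracting the known terms therefore gives the $(j,0)$-slice of $\sum_{i\in V'\cup\{j\}}A_i^tW_i$ for each $t$.

Let $P(x)=\prod_{i\in V'}(x-A_i)$. Its coefficients also act within slices, and $P(A_i)=0$ for $i\in V'$. Combining consecutive parities with these coefficients gives the $(j,0)$-slice of
$$A_j^tP(A_j)W_j,\qquad 0\le t\le v+q-2-|V'| .$$
If $\lambda_j\neq0$, this determines the $(j,t)$-slice of $P(A_j)W_j$.

If $j\in V$, we obtain all $q$ slices of $P(A_j)W_j$. If $j\notin V$, we obtain slices $0,\dots,q-2$, and we also know slice $q-1$ of $W_j$. In both cases we have a square linear system for $W_j$, whose determinant is a polynomial in $\lambda_1,\dots,\lambda_N$.

Set $\lambda_j=0$ and all other $\lambda_i=1$. Then $P(A_j)=\prod_{i\in V'}(-A_i)$ is invertible and acts within slices, so the determinant does not vanish. It is therefore a nonzero polynomial. Over a large field, some choice of nonzero $\lambda_i$ makes it nonzero for all pairs $(j,V)$ at once. ∎

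An *allocation* assigns an SNR $\mu_{v,q}\ge0$ to each type with $v+q\le N$, subject to
$$\sum_{v<i}\sum_q\frac{\mu_{v,q}}q\le s_i,\qquad i=1,\dots,N.\tag{3}$$
Define $\tau_u=\sum_{v+q\le u}\mu_{v,q}$, $F_u=\varphi(\tau_u)$ and $\mathbf F=(F_1,\dots,F_N)$.

**Proposition 1.** *For every allocation, $R^\star\le R_0+(r-L(M;\mathbf F))^+$.*

*Proof.* Let $y=L(M;\mathbf F)$. Add the type $(N,1)$ with unlimited SNR. List the types in nondecreasing order of $v+q$, and truncate the list, shortening its last entry, so that the total SNR is $e^{2y}-1$.

*Placement.* For a retained type $(v,q)$ with SNR $\mu$, create $q^N$ descriptions of each file, indexed by $\Omega$, each with SNR $\mu/q^N$. Let $h$ be the increase in $\varphi$ of the cumulative SNR caused by this type. Bin each description at rate $h/q^N$, and let $W_i$ be the array of bin indices of file $i$. Write the bin indices as strings over $\mathbb F$, and store the parities of Lemma 3 symbol by symbol. This costs $(v+q-1)h$.

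With $F_0=0$ and $F_{N+1}=\infty$, the total cost is
$$\sum_{u=1}^{N+1}(u-1)\big(\min\{F_u,y\}-\min\{F_{u-1},y\}\big)=\sum_{u=1}^N(y-F_u)^+\le M .$$

*Delivery.* Rank the files in increasing order of the largest SNR of a cacheless user requesting them, taking zero if there is none. Different files have different requesters, so the file of rank $i$ is needed at SNR at most $s_i$.

Let $j$ be the request of the cache-aided user. For each type $(v,q)$, let $V$ consist of the files of rank at most $v$. Select the descriptions in the slices listed in Lemma 3. By (3), those selected from the file of rank $i$ have total SNR at most $s_i$. Add one description to make the total exactly $s_i$, and send the set at rate $r_i$ by Lemma 1(a). This costs $R_0$ and satisfies all cacheless users.

The cache-aided user decodes all these sets and recomputes their bin indices. By Lemma 3 it obtains $W_j$ for every type. By Lemma 1(b) it then decodes the descriptions of file $j$, one type after another, reaching total SNR $e^{2y}-1$. If $r>y$, the server sends one more description of file $j$, with SNR $e^{2r}-e^{2y}$, at rate $r-y$. ∎

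### B. Allocation of Descriptions

We want $F_u$ to be close to $G_u$. The following allocation achieves this on average over the levels that matter for the given $M$.

**Algorithm 1: Dyadic allocation**

1. Let $y=L(M;\mathbf G)$, $p=|\{i:G_i<y-\frac12\}|$ and $m=\min\{p+1,N\}$.
2. Split the ranks $i\le m$ with $s_i>0$ into consecutive classes. Class $k$ starts at the first unassigned rank, whose SNR we call $a_k$. It contains all unassigned ranks $i\le m$ with $s_i\le2a_k$.
3. Let $w_k$ be the size of class $k$, let $v_k+1$ be its first rank, and put $a_0=0$.
4. Set $\mu_{v_k,q}=(a_k-a_{k-1})\,q/w_k$ for $q=1,\dots,w_k$. Set all other entries to zero.

**Lemma 4.** *Algorithm 1 satisfies (3), and $L(M;\mathbf F)\ge L(M;\mathbf G)-\frac12\ln(8e)$.*

*Proof.* Class $k$ contributes $a_k-a_{k-1}$ to (3) for each rank $i>v_k$. These contributions telescope to the first SNR of the last class that starts at or before $i$. That SNR is at most $s_i$.

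We have $a_k-a_{k-1}\ge a_k/2$, and every SNR in class $k$ is at most $2a_k$. For $u=v_k+q$ in class $k$, it follows that
$$\tau_u\ge\sum_{l<k}\frac{a_l(w_l+1)}4+\frac{a_kq(q+1)}{4w_k}\ge\frac q{4w_k}\Big(\sum_{l<k}a_lw_l+a_kq\Big)\ge\frac q{8w_k}\,(s_1+\dots+s_u).$$
Put $\delta_u=\frac12\ln(w_k/q)$ for these ranks, and $\delta_u=0$ when $s_u=0$. Then
$$F_u\ge G_u-\tfrac12\ln8-\delta_u\qquad(u\le m).$$
Moreover $\delta_m=0$. Since $w^w/w!\le e^{w-1}$, we also have $\sum_{u\le m}\delta_u\le(m-1)/2\le p/2$.

Let $y'=y-\frac12\ln(8e)$. If $u>p$, then $m=p+1$ and $F_u\ge F_m\ge G_m-\frac12\ln8\ge y'$. Hence
$$\sum_{u=1}^N(y'-F_u)^+\le\sum_{u\le p}\Big(y-\tfrac12-G_u+\delta_u\Big)\le\sum_{u\le p}(y-G_u)\le M .$$
By (2), $L(M;\mathbf F)\ge y'$. ∎

Proposition 1 and Lemma 4 prove the upper bound of Theorem 2.

### C. Lower Bound

The bound gives the cache-aided user side information about the files, and accounts for the part of each message that this side information explains.

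**Lemma 5.** *Fix a code and $u\le N$. For $t=1,\dots,u$, let $X_t$ be the message for some demand vector in which the cache-aided user requests file $t$. Let $Y_1,\dots,Y_u$ be outputs of independent channels with inputs $S_1,\dots,S_u$, with $I(S_t;Y_t)<\infty$. Let $T_t$ consist of $Y_1,\dots,Y_u$ and the files $S_i$ with $i<t$ or $i>u$. Then*
$$\sum_{t=1}^u\big[I(S_t;Z,X_t)-I(S_t;Y_t)\big]\le nM+\sum_{t=1}^uH(X_t|T_t).$$

*Proof.* Let $\Phi_t=H(Z,X_1,\dots,X_{t-1}|T_t)$ for $t=1,\dots,u+1$. Since $T_{t+1}=(T_t,S_t)$,
$$\Phi_t+H(X_t|T_t)\ge H(Z,X_1,\dots,X_t|T_t)=\Phi_{t+1}+I(S_t;Z,X_1,\dots,X_t|T_t).$$
The last term is at least $I(S_t;Z,X_t)-I(S_t;T_t)$, and $I(S_t;T_t)=I(S_t;Y_t)$. Sum over $t$, and use $\Phi_1\le nM$ and $\Phi_{u+1}\ge0$. ∎

**Proposition 2.** *For every $u\le N$ and all $g_1,\dots,g_u\ge1$,*
$$R^\star\ge R_0+r-\frac1u\Big[M+\sum_{i=1}^u\Big(\tfrac12\ln g_i+\sum_{k=1}^i\varphi(s_k/g_i)\Big)\Big].\tag{4}$$

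*Proof.* Let $Y_i$ be a fresh description of $S_i$ with SNR $g_i-1$, so that $I(S_i;Y_i)=\frac n2\ln g_i$. Rotate the demands: in $X_t$, the cacheless user of rank $k$ requests file $t+k-1$, with file indices taken modulo $N$.

Suppose that the user of rank $k$ requests file $i$. The rate-distortion bound gives $I(X_t;S_i)\ge nr_k-o(n)$. If $i\le u$, this user's estimate also predicts $Y_i$ with mean squared error at most $1+(g_i-1)/(1+s_k)+o(1)$. Therefore
$$\tfrac1nI(X_t;Y_i)\ge\tfrac12\ln\frac{g_i}{1+(g_i-1)/(1+s_k)}-o(1)=r_k-\varphi(s_k/g_i)-o(1).$$

The variables $Y_t,\dots,Y_u$ and the files $S_i$ with $i<t$ or $i>u$ are independent, and all belong to $T_t$. So $I(X_t;T_t)$ is at least the sum of their individual mutual informations with $X_t$. Hence
$$\tfrac1nH(X_t|T_t)\le R-R_0+\sum_{i=t}^u\varphi(s_{i-t+1}/g_i)+o(1).$$
Substitute this and $I(S_t;Z,X_t)\ge nr-o(n)$ into Lemma 5. As $t$ runs from $1$ to $i$, file $i$ meets each of the ranks $1,\dots,i$ once. This gives (4). ∎

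Take $g_i=1+s_1+\dots+s_i$. Since $\varphi(x)\le x/2$, the $i$th summand in (4) is at most $G_i+\frac12$. Optimizing over $u$ by (2), and recalling that $R^\star\ge R_0$, proves the lower bound of Theorem 2. ∎

## V. Comparison with Layered Coding

We compare the two architectures in distortion, in memory and in rate.

**Theorem 3.** *With one cache-aided user,*
$$R_L=R_0+\big(r-L(M;\mathbf r)\big)^+\qquad\text{and}\qquad R^\star\ge R_0+\big(r-L(M;\mathbf r)-\tfrac12\ln N\big)^+ .$$

*Proof.* For achievability of $R_L$, let $y=\min\{r,L(M;\mathbf r)\}$. Rank the files as in Proposition 1. The server sends the first $nr_i$ nats of the successive refinement codeword of the file of rank $i$. At depth $x$ in the codewords, exactly $v(x)=|\{i:r_i<x\}|$ files are then missing.

For each layer below depth $y$, the cache stores $v(x)$ parities of an MDS code across the files, enough to recover any $v(x)$ missing ones. This costs $\sum_i(y-r_i)^+\le M$. The server sends the remaining $r-y$ nats per sample of the requested file directly.

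For the converse, let the user of rank $i$ request file $i$ in every $X_t$, and let $B_i$ be the quantization that this user recovers. Apply Lemma 5 with $Y_i=B_i$. We have $H(B_i)=nr_i+o(n)$, and Fano's inequality gives $H(X_t|T_t)\le n(R-R_0)+o(n)$. Thus
$$ur-\sum_{i\le u}r_i\le M+u(R-R_0)\qquad\text{for every }u.$$
Together with (2) and $R\ge R_0$, this proves the formula for $R_L$.

For the bound on $R^\star$, use (4) with $g_1=1$ and $g_i=(i-1)(1+s_i)$ for $i\ge2$. Since $s_k\le s_i$ for $k\le i$, the $i$th summand is at most
$$r_i+\tfrac12\big[i\ln i-(i-1)\ln(i-1)\big],$$
where $0\ln0=0$. These sum to at most $\sum_{i\le u}r_i+\frac u2\ln N$, and (2) completes the proof. ∎

Fix the cacheless targets, $M$, and a rate $R\ge R_0$. Let $D^\star$ be the infimum of the targets $D$ with $R^\star\le R$, and define $D_L$ likewise from $R_L$.

**Corollary 1.** *Consider systems with one cache-aided user.*

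*(i) If $K>N$ and the cacheless users share a target $D_0$, then for all $M$ and $R\ge R_0$,*
$$\frac1{16e^2}\le\frac{D_L/D^\star}{1+(1-D_0)\min\{M,N\}}\le e^3 .$$

*(ii) The supremum of $D_L/D^\star$ over all such systems with $N$ files lies between $N/(2e^2)$ and $N$.*

*Proof.* (i) Put $\theta=1-D_0$ and $b=\min\{M,N\}$. Here $G_i=r_0+\varphi(\theta(i-1))$, so
$$\Gamma:=L(M;\mathbf G)-L(M;\mathbf r)=\min_u\Big[\frac Mu-\frac MN+\frac1u\sum_{i=1}^u\varphi(\theta(i-1))\Big].$$
Taking $u=\min\{\lfloor M\rfloor+1,N\}$ gives $\Gamma\le\varphi(\theta b)+1$.

For the other direction, $1+\theta(i-1)\ge\frac i{2u}(1+\theta u)$ and $u!\ge(u/e)^u$. So the average in the bracket is at least $\varphi(\theta u)-\frac12\ln(2e)$. If $u<b$, then also
$$\frac Mu-\frac MN\ge\frac bu-1\ge\varphi(\theta b)-\varphi(\theta u).$$
For every $u$, the bracket is therefore at least $\varphi(\theta b)-\frac12\ln(2e)$. By Theorems 2 and 3, $e^{2\Gamma}/(8e)\le D_L/D^\star\le e^{2\Gamma+1}$, which gives (i).

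(ii) The upper bound follows from Theorem 3. For the lower bound, take $K>N$ and a common SNR $s$. Use the allocation $\mu_{0,q}=sq/N$ for $q=1,\dots,N$, so that $\tau_u=s\,u(u+1)/(2N)$. For $M\ge NF_N$, Proposition 1 gives
$$\frac{D_L}{D^\star}\ge\Big(\prod_{u=1}^N\frac{1+\tau_u}{1+s}\Big)^{1/N}.$$
As $s\to\infty$, the right side tends to $\big(N!\,(N+1)!\big)^{1/N}/(2N)$, which is at least $N/(2e^2)$. ∎

The last limit exceeds $8.7$ dB for $N=100$ and $18.3$ dB for $N=1000$.

Part (i) also shows a qualitative difference. At the minimum rate $R=Nr_0$, a layered code gives distortion $D_0e^{-2M/N}$, so a cache of fixed size becomes useless as the library grows. For $M\le N$, the optimal distortion is instead of order $D_0/(1+(1-D_0)M)$, independently of $N$.

The remaining two results allow more than one cache.

**Theorem 4.** *For arbitrary cache capacities and targets,*
$$R_L(NM_1,\dots,NM_K)\le R^\star(M_1,\dots,M_K).$$
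*For every $K>N\ge2$, there is an instance in which this fails if the factor $N$ is replaced by any smaller number.*

*Proof.* Let user $k$ cache, for every file, the last $\min\{M_k,\rho_k\}$ nats per sample of its own successive refinement codeword. This uses capacity at most $NM_k$. The user then needs only a prefix of rate $(\rho_k-M_k)^+$. For each file, the server sends the longest prefix needed. The total rate is a sum of $(\rho_k-M_k)^+$ over at most $N$ users, which is at most $R^\star$ by (1).

For sharpness, take the setting of Theorem 1 with $M=\frac12\ln(2-D_0)$ and $r=r_0+M$. Then $R^\star=Nr_0$. By Theorem 3, a layered code attains this rate only with capacity at least $NM$. ∎

With one cache, Theorem 3 limits the rate penalty of layering to $\frac12\ln N$. With several caches, the penalty can be polynomial.

**Theorem 5.** *Let $N$ cacheless users have a common SNR $s>0$, and put $r_0=\varphi(s)$. Let $\kappa$ further users each have capacity $M>0$ and target $D$.*

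*(i) If $D\ge4e\kappa/(sM)$, then $R^\star=Nr_0$, whatever the value of $N$.*

*(ii) For every $\kappa\ge1$, the choice $s=1$, $D=1/(2e^2)$, $M=161\kappa$ and $N=322\kappa^2$ gives $R_L-R^\star\ge\kappa/2\ge\sqrt K/36$.*

*Proof.* (i) Give each cache-aided user its own independent family of descriptions, designed by Algorithm 1 for the SNRs $s_i=s/\kappa$. The descriptions selected from any file, over all $\kappa$ families, have total SNR at most $s$. Complete them to SNR $s$ and send them together at rate $r_0$.

Let $G'_i=\varphi(is/\kappa)$. Using $u!\ge(u/e)^u$,
$$L(M;\mathbf G')\ge\min_{u>0}\Big[\frac Mu+\frac12\ln\frac{us}{e\kappa}\Big]=\frac12\ln\frac{2sM}\kappa .$$
By Lemma 4 and the decoding in Proposition 1, each cache-aided user reaches distortion at most $4e\kappa/(sM)$. Inequality (1) gives $R^\star\ge Nr_0$.

(ii) Since $8e^3<161$, part (i) gives $R^\star=Nr_0$. Note that $r=\frac12\ln(1/D)=r_0+1$.

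Consider any layered code. Let the $i$th cacheless user request file $i$, and let $B$ collect the $N$ quantizations that these users recover. Choose $N/\kappa$ demand vectors of this kind in which the cache-aided users together request every file. Each of the corresponding messages has entropy at most $n(R-Nr_0)+o(n)$ given $B$.

These messages and the $\kappa$ caches reconstruct all files at distortion $D$. Since $H(B)=nNr_0+o(n)$, it follows that
$$N(r-r_0)\le\kappa M+\frac N\kappa\,(R-Nr_0).$$
Thus $R-Nr_0\ge\kappa-\kappa^2M/N=\kappa/2$. Finally, $K=N+\kappa\le323\kappa^2$. ∎

## VI. Conclusion

For Gaussian files and one cache-aided user, we determined the optimal delivery rate within three bits per sample and the optimal layered rate exactly. The two are governed by water-filling over cumulative and individual SNRs, respectively. In the worst case, layering costs a factor of order $N$ in that user's distortion. For arbitrary caches and $K>N$, it costs exactly a factor $N$ in memory, and with several caches it can cost $\Omega(\sqrt K)$ bits per sample in rate.

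The exact one-cache tradeoff for general parameters remains open, as does a constant additive gap for several caches. We also do not know whether $\sqrt K$ is the largest possible order of the rate penalty.
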